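# Coding an Agent's Memory: What Does It Buy?

Claude

*Autonomous unpublished manuscript*

Resource bounds for agent harnesses are proved by pebbling, which assumes that memory holds verbatim copies of model outputs. A harness that runs code can instead store any function of those outputs. When the dependency graph is fixed in advance and the model is a random oracle, this is known to gain only constant factors. Agents choose their dependencies as they run. For that case no comparable reduction to pebbling was known, and the same gap has stood since 2016 in the theory of data-dependent memory-hard functions. We give a general reduction and show that its polynomial loss is unavoidable. **Simulation:** against a random model, every harness with context $C$, storage $S$, $N$ calls and $Q$ transfers is matched by an online pebbling with context $O(C^2\log N)$, storage $O((C+S)^2\log N)$, $O(N)$ calls and $O(CQ)$ transfers. **Separation:** the exponents for context, total capacity and transfers are optimal. On lookups into a butterfly of width $w$, stored XORs reduce the calls from $\Omega(w^2)$ to $w^{1+\varepsilon}$ while using polynomially less memory. **Cumulative memory:** on $n$-vertex workflows, pebbling overestimates cumulative memory by at most $O(\sqrt{n\log n})$, and it can overestimate by $n^{0.04}$. The best previous separation for this measure was $\Omega(\log n/\log\log n)$.

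## 1. Introduction

The Language Model Agent Machine (LAM) of Zhao et al. [1] charges a harness for model calls, active context, persistent storage and transfers. Its central theorem identifies the feasible budgets with those of red–blue pebbling [2]. The theorem rests on two assumptions. The harness obeys *value provenance*, so it only copies, moves and discards what the model produced. The dependency graph is also known in advance.

Deployed harnesses satisfy neither assumption. They run code on model outputs, and one output decides which earlier result is retrieved next. The two freedoms interact. A harness that does not yet know whether it will need $x$ or $y$ can store $x\oplus y$, and later recover either block from the other.

This raises the question on which the reach of the theory depends: if the model is a black box and the harness may do anything else, how far can the true cost of an adaptive computation fall below its pebbling cost? We answer in three parts.

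- **Replay simulates every encoding (Section 4).** Any harness can be replaced by a provenance-respecting one with the same order of calls. Up to a logarithm, the price is squaring the capacities and multiplying the transfers by $C$ (Theorem 1). Alternatively, capacity can be nearly preserved if the calls grow by a factor $C+S$ (Theorem 2). Every pebbling lower bound for an adaptive workflow therefore yields a lower bound for arbitrary harnesses.
- **These prices are necessary (Section 5).** None of the exponents for context, total capacity, transfers or calls can be lowered (Theorem 4). The witness is a butterfly followed by data-dependent lookups. Pebbling needs memory $\Omega(w)$ to gain more than a constant factor on it. For arbitrary harnesses, polynomial speedups begin at memory $w^{1/2+o(1)}$ (Corollary 5).
- **Pebbling misprices cumulative memory by a polynomial factor (Section 6).** The same workflow has cumulative pebbling cost $\Omega(n^2/\log^2 n)$, yet it can be evaluated with cumulative memory $O(n^{1.96})$. On no workflow does the ratio exceed $O(\sqrt{n\log n})$ (Theorem 6).

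**What the reduction adds.** Earlier arguments extract a pebbling from a finished run. That pebbling knows the future, so no agent can follow it. We convert it into an online strategy by keeping enough blocks to replay short pieces of the past. The replays are paid for by the memory that the original harness must have spent.

**Table 1. The price of value provenance on adaptive workflows.** Each row gives what Theorem 1 or 2 achieves and what Theorem 4 excludes.

| Resource | Unrestricted harness | With provenance | Not achievable in general |
|---|---|---|---|
| Context, at $O(N)$ calls and $O(CQ)$ transfers | $C$ | $O(C^2\log N)$ | $C^{2-\varepsilon}$ |
| Total capacity, at $O(N)$ calls | $Z=C+S$ | $O(Z^2\log N)$ | $Z^{2-\varepsilon}$ |
| Transfers, at $O(N)$ calls and context $O(C^2\log N)$ | $Q$ | $O(CQ)$ | $C^{1-\varepsilon}Q$ |
| Calls, at total capacity $O(Z\log N)$ | $N$ | $O(ZN)$ | $Z^{1-\varepsilon}N$ |

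## 2. Related Work

**Harness complexity.** Zhao et al. [1, Remark 2 and Appendix E] observe that their bounds can collapse once the controller computes on blocks, since it might solve the task itself. We exclude that possibility by taking the model to be a random function, and we place no restriction on the controller's computation.

**Pebbling reductions.** For fixed graphs, random-oracle algorithms reduce to pebblings with constant loss. The method is due to Dwork, Naor and Wee [3]. It was developed for space in [4], for cumulative memory in [5] and for transfers in [6]. Blocki and Holman [7] apply it to the realized graph of a data-dependent function. Our Lemma 7 is this known argument, and the use of transferred blocks as advice follows [6].

**Data-dependent computation.** Alwen et al. [8] modelled stored XORs by entangled pebbling and made conjectures that would have extended their bounds to arbitrary algorithms. These conjectures were disproved in [9]. Lower bounds have since been proved for particular constructions [7], [10]. Work of de Rezende et al., reported in [7], separates cumulative pebbling cost from cumulative memory by a factor $\Omega(\log n/\log\log n)$. Marszalik [11] gives a polynomial separation between pure and entangled pebbling. He leaves open the corresponding question for memory, and also how large the gap between pebbling and arbitrary algorithms can be.

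**Codes and checkpoints.** Our two codes adapt known constructions. The first is the non-rigidity argument of Dvir and Edelman [12], which builds on the Croot–Lev–Pach lemma [13]. The second is the induced-matching construction of Alon, Moitra and Sudakov [14], whose relevance to coded caching was shown in [15]. Routing with a few shared XORs appears in Riis's work on Valiant's shift problem [16]. Geometrically thinned checkpoints are standard in reverse debugging [17].

## 3. Adaptive Workflows

**Blocks and models.** A block is a string in $\mathscr B=\{0,1\}^b$, with $b$ even. Its first half is its *tag* and its second half is its *payload*. A *model* is a function $L:[n]\times\mathscr B^2\to\mathscr B$, and the *generic model* is a uniformly random one. Success probabilities refer to the generic model. Logarithms are binary, and $H$ is the binary entropy function.

**Definition 1** (Workflow). A workflow has vertices $1,\dots,n$. Each vertex $v$ has a fixed first parent $f(v)<v$. It also has a second parent $r(v)<v$, which is a fixed function of the tags of $x_{f(v)},x_{f(f(v))},\dots$. The values are
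$$x_0=0^b,\qquad x_v=L(v,x_{f(v)},x_{r(v)}).$$
The index $0$ marks an absent parent and is never counted as a vertex. The query $(v,x_{f(v)},x_{r(v)})$ is the *true call* of $v$. The task is to produce $x_n$.

If every $r(v)$ is constant, the workflow is a fixed DAG. If $f(v)=v-1$, each retrieval may depend on the whole history.

**Definition 2** (Unrestricted harness). An unrestricted harness has a context of $C\ge1$ blocks and a storage of $S\ge 0$ blocks, both initially zero. At each step it calls $L$, reads one stored block, or writes one stored block. It then replaces its context by any function of the old context and the block returned. Each choice, including the final output, is an arbitrary function of the context, the step number and a free random tape. The harness has *budgets* $(C,S,N,Q)$ if it always makes at most $N\ge2$ calls and at most $Q$ transfers.

**Definition 3** (Strategy). A strategy is a randomised online player of the red–blue pebble game on the workflow. It has three kinds of move.

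- A *call* puts a red pebble on a vertex whose parents are red, and reveals that vertex's tag.
- A *transfer* adds a pebble of the other colour to a pebbled vertex.
- A deletion removes a pebble at no cost.

The strategy succeeds if it pebbles $n$. It has budgets $(C,S,N,Q)$ if it always uses at most $C$ red pebbles, $S$ blue pebbles, $N$ calls and $Q$ transfers.

Once $f(v)$ has been pebbled, the strategy knows $r(v)$. Strategies are the adaptive form of the vertex-granular evaluations of [1]. As there, their control state is not charged. In both definitions, $C+S$ is the *total capacity*.

## 4. Simulation: Replacing Coded State by Replay

**Block width.** In this section we assume
$$b\ \ge\ 16\log(N+Q+2).\tag{1}$$
A condition of this kind is standard. With exponentially many calls, the link between bits and pebbles fails even on fixed graphs [18].

**Theorem 1** (Four-resource simulation). *Suppose an unrestricted harness with budgets $(C,S,N,Q)$ satisfying (1) evaluates a workflow with probability $p$. Then some strategy with budgets*
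$$\bigl(O(C^2\log N),\ \ O((C+S)^2\log N),\ \ O(N),\ \ O(CQ)\bigr)$$
*succeeds with probability at least $p-2^{1-b/8}$. The implied constants are absolute.*

**Theorem 2** (Capacity–call tradeoff). *Under the same hypotheses, put $Z=C+S$. For every integer $k\ge1$, some strategy with total capacity $O(kZ\log N)$ and $O(N(1+Z/k))$ calls succeeds with probability at least $p-2^{1-b/8}$.*

*Proof idea.* The strategy runs the harness on invented payloads and repeats its true calls. Any stretch of the run uses only $O(Z)$ values that it did not itself compute. For each length $2^j$, the strategy retains these values for the last $k$ stretches of that length. A value last touched $a$ steps ago can then be regenerated in about $a/k$ steps. During those $a$ steps it accounted for a constant fraction of a block of the harness's memory, so the ages sum to $O(ZN)$. Theorem 1 applies this construction twice, once inside the context and once in storage (Appendices A and B).

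## 5. Separation: Decoding Instead of Recomputing

**Butterfly lookups.** The butterfly of width $w=2^h$ has vertices $(i,a)$ with $0\le i\le h$ and $a\in\{0,1\}^h$. The vertices at level $0$ are *sources* and have no parents. For $i\ge1$, the parents of $(i,a)$ are $(i-1,a)$ and $(i-1,a\oplus e_i)$. The vertices at level $h$ are *outputs*.

For $R$ a power of two, the workflow $\mathcal B(w,R,\ell)$ consists of $R$ disjoint butterflies and a chain $y_0,\dots,y_\ell$. The vertex $y_0$ has no parents. The first parent of $y_j$ is $y_{j-1}$. Its second parent is the output named by the first $\log(Rw)$ bits of the value of $y_{j-1}$. We assume $b\ge2\log(Rw)$.

**Theorem 3** (Coding versus pebbling). *For every $\eta>0$ there is $\delta>0$ such that the following hold on $\mathcal B(w,1,w)$ for all large $w$.*

1. *A strategy with total capacity at most $w/2$ and success probability at least $1/100$ needs $w^2/16$ calls.*
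2. *An unrestricted harness with context $w^{1-\delta}$ and no storage needs only $O(w^{1+\eta})$ calls.*
3. *An unrestricted harness with context $w^{1/2+\eta}$ and no storage needs only $O(w^{2-\delta})$ calls.*

*The harnesses in items 2 and 3 are correct for every model.*

*Proof idea.* Cut the butterfly between two groups of levels. The values at the cut form arrays whose rows are produced together and whose columns are consumed together. Recomputing one column touches every row. With a small sketch made of XORs, every column can be decoded from a few rows (Appendix C).

**Theorem 4** (Optimal exponents). *For every $0<\varepsilon<1$ and every positive integer $A$ there is $\delta>0$ with the following property. For each case below, and for arbitrarily large $C$, some workflow has an always-correct unrestricted harness with budgets $(C,S,N,Q)$, all at most polynomial in $C$, such that the stated bound holds for all strategies with success probability at least $1/100$.*

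1. *$S=Q=0$, and total capacity $C^{2-\varepsilon}$ forces $C^{\delta}N$ calls.*
2. *$S=Q=0$, and total capacity $C^{1+\delta}$ forces $C^{1-\varepsilon}N$ calls.*
3. *Context $C^A$ together with $C^{1-\varepsilon}Q$ transfers forces $C^{\delta}N$ calls, even with unlimited storage.*

The simulation also limits what any encoding can achieve on this workflow.

**Corollary 5** (Square-root threshold). *There is $c>0$ such that the following holds for large $w$. Every unrestricted harness that satisfies (1), has total capacity $Z\le cw/\log w$ and evaluates $\mathcal B(w,1,w)$ with probability at least $1/2$ has*
$$N=\Omega\!\left(\min\left\{w^2,\ \frac{w^3}{Z^2\log w}\right\}\right).$$

Thus capacity $\sqrt{w/\log w}$ forces $\Omega(w^2)$ calls, whereas capacity $w^{1/2+\eta}$ allows polynomially fewer.

## 6. Cumulative Memory: Paying for State over Time

**Parallel execution.** We use the standard model of [5]. A *parallel harness* starts with an empty state. In each round it uses its state, the round number and its random tape to choose a nonempty batch of calls and a string of blocks to retain. The new state consists of that string and the answers. If the state after round $t$ has $m_t$ blocks, the *cumulative memory* is $\sum_t m_t$.

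A *parallel strategy* chooses pebble sets $P_0=\emptyset,P_1,\dots$ online. Every newly pebbled vertex must have its parents in the preceding set, and its tag is then revealed. The *cumulative cost* is $\sum_i|P_i|$.

**Theorem 6** (Cumulative memory).

1. *Let $n\ge2$ and $b\ge48\log n$. Suppose a parallel harness with cumulative memory at most $K$ evaluates an $n$-vertex workflow with probability $p$. Then some parallel strategy with cumulative cost $O(K\sqrt{n\log n})$ succeeds with probability at least $0.9p-2^{1-b/8}$.*
2. *For large $w$, every parallel strategy for $\mathcal B(w,1,w)$ with success probability at least $1/100$ needs cumulative cost $w^2/16$. An always-correct parallel harness has cumulative memory $O(w^{1.9592})$.*

In item 2 we have $n=\Theta(w\log w)$, so the ratio exceeds $n^{0.04}$ for large $n$. A nearly maximal pebbling bound therefore does not certify a data-dependent function as nearly maximally memory-hard. By item 1, a pebbling bound of $n^{2-o(1)}$ does certify cumulative memory $n^{3/2-o(1)}$ (Appendix D).

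## 7. Conclusion

For adaptive agents, value provenance is a real restriction with a bounded price. Against a generic model, squaring the memory compensates for every encoding up to a logarithm, and no smaller power does.

The simulation theorems concern a random model, and they do not address a harness that exploits redundancy in real model outputs. The coded harnesses work for every model. Three quantitative questions remain open:

- whether Theorem 2 is tight between its two endpoints;
- whether storage $S^2$ is needed when $S$ is much larger than $C$;
- where the exponent of the cumulative gap lies between $0.04$ and $1/2$.

## A. From harness runs to schedules

### A.1. Imported values

We generate the generic model as follows. Draw independent uniform blocks $x_1,\dots,x_n$ and an independent uniform function $L_0$. The blocks determine all parents. Let $L$ map the true call of each $v$ to $x_v$, and let it agree with $L_0$ elsewhere. The true call of $v$ depends only on earlier values, so the table $L(v,\cdot,\cdot)$ is uniform given the earlier tables. Hence $L$ is generic and its values are the $x_v$.

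A *procedure* is a deterministic algorithm that makes calls in rounds. When it makes the true call of $v$, it *computes* $v$ and *uses* the parents of $v$. It *imports* a vertex if it uses that vertex without having computed it in an earlier round. The same terms apply to any interval of a run.

**Lemma 7** (Few imports). *Let $N+2\le2^{b/4}$. For each $m\ge0$, let $\mathcal P_m$ be a set of at most $2^{mb+b/8}$ procedures, fixed independently of $L$, each making at most $N+1$ calls. With probability at least $1-2^{1-b/8}$, for every $m$, each member of $\mathcal P_m$ imports at most $5m$ vertices.*

*Proof.* Condition on $L_0$ and on all tags. The graph is now fixed, and the payloads are independent and uniform. Fix a procedure and an integer $j\ge1$. A *hint* is a set of at most $j$ marked positions in the sequence of calls. There are at most $(N+2)^j$ hints.

Given a hint, a predictor runs the procedure while maintaining a table of known values. It processes each round in three parts.

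1. For each marked call and each parent missing from the table, it guesses that the corresponding argument is that parent's value, and enters the guess in the table. It stops after $j$ guesses.
2. It deems a call true if all parents are in the table and the arguments match.
3. It answers a call deemed true with the value of its vertex. If that value is missing from the table, it looks it up and enters it. It answers all other calls by $L_0$.

Each guess concerns a payload that has been neither looked up nor guessed. For a fixed hint, the predictor therefore makes $j$ correct guesses with probability at most $2^{-jb/2}$.

Suppose the procedure imports at least $j$ vertices. Order the imports by round of first use. For each of the first $j$, mark a true call that uses it in that round. Consider any round before that of the $j$-th import. Inductively, after part 1 the table is correct and contains every parent of every true call of the round, because each such parent was computed earlier or is a marked import. The simulation is thus faithful, and the predictor makes $j$ correct guesses. Consequently
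$$\Pr[\text{at least }j\text{ imports}]\le\bigl((N+2)2^{-b/2}\bigr)^j\le2^{-jb/4}.$$
Taking $j=5m+1$, the total failure probability is at most
$$\sum_{m\ge0}2^{mb+b/8-(5m+1)b/4}\le2^{1-b/8}.\qquad\square$$

### A.2. Regular runs

Call a run of an unrestricted harness *regular* if it satisfies the following conditions.

- **(R1)** The whole run imports nothing. If its output is correct, it computes $n$.
- **(R2)** Every suffix imports at most $5(C+S)$ vertices.
- **(R3)** Every interval with at most $C$ transfers imports at most $10C$ vertices.

Under (1), a run is regular with probability at least $1-2^{1-b/8}$. To see this, add a vertex $n+1$ whose only parent is $n$, and treat the output as one last call for that vertex. Fix the random tape and apply Lemma 7 to the following procedures, each cut off after $N+1$ calls.

- For (R1), take the run from the initial state. Here $m=0$.
- For (R2), start at any step from any context and storage. Here $m=C+S$.
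- For (R3), start at any step from any context. Ignore writes, answer reads from a given list of $C$ blocks, and stop if a further read is requested. Here $m=2C$.

Each $\mathcal P_m$ has at most $2(N+Q+1)2^{mb}\le2^{mb+b/8}$ members. Every interval in (R3) is a prefix of a procedure of the third kind.

### A.3. Shadowing

A strategy can follow a harness online. It privately samples $L_0$, all payloads and the harness's random tape. Together with the real tags, these define a generic model with the same graph as the real one.

When the harness makes a call for $v$, the strategy checks whether all parents of $v$ have been computed in earlier rounds and whether the arguments match their values. If so, it pebbles $v$, learns its tag, and returns that tag with the sampled payload. Otherwise it answers by $L_0$.

If the run against this model satisfies (R1), the strategy reproduces that run exactly. It then pebbles $n$ whenever the harness is correct. Our strategies stop rather than exceed a budget. It therefore suffices to show that, on regular runs, the parents of each true call can be supplied within budget.

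## B. Replay

### B.1. The archive

A *schedule* is a sequence of at most $T$ steps. Step $t$ has a set $U_t$ of inputs and a set $F_t$ of products. Given $U_t$, repeating the step regenerates $F_t$. Every input must be a product of an earlier step. The *live set* after step $t$ is
$$\Lambda_t=\{u:\ \text{for some }t'>t,\ u\in U_{t'}\text{ and }u\notin F_s\text{ for all }t<s<t'\}.$$
Thus $\Lambda_t=\emptyset$ for $t\le0$. Put $\lambda=\max_t|\Lambda_t|$ and $\Sigma=\sum_t|\Lambda_t|$. The *age* of an input $u\in U_t$ is $t-s$, where $s<t$ is the last step with $u\in U_s\cup F_s$.

**Lemma 8** (Archive). *Let $k\ge1$ and $J=\lceil\log T\rceil$, and let $\theta$ be uniform in $\{0,\dots,2^J-1\}$. There are sets $A_t$, determined by $\theta$ and the steps before $t$, with the following properties.*

1. *$A_1=\emptyset$ and $A_{t+1}\subseteq A_t\cup U_t$.*
2. *$|A_t|\le(k+1)(J+1)\lambda$, and $\mathbb E_\theta\sum_t|A_t|\le(k+1)(J+1)\Sigma$.*
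3. *An input $u\in U_t$ of age $a$ can be obtained from $A_t$ by repeating at most $\max\{1,2a/k\}$ consecutive earlier steps. After repeating step $s'$, only products in $\Lambda_{s'}\cup\{u\}$ need be kept.*
4. *The ages of all inputs of all steps sum to at most $\Sigma$.*

*Proof.* For $0\le j\le J$, a *window of level $j$* is an integer interval $(\alpha,\alpha+2^j]$ with $\alpha\equiv\theta\pmod{2^j}$. It is *active* at step $t$ if $\alpha<t\le\alpha+(k+1)2^j$. Its *kit* at step $t$ is the set of vertices that are inputs of some step $s<t$ in the window and are not produced in the window before $s$. Let $A_t$ be the union of the kits of the active windows.

(1) A window that is active at $t+1$ and has a nonempty kit was already active at $t$. Its kit grows only by elements of $U_t$.

(2) A kit is contained in $\Lambda_\alpha$, and each level has $k+1$ active windows. This gives the first bound. For the second, a given $\alpha$ is the left end of a level-$j$ window with probability $2^{-j}$, and that window is active for $(k+1)2^j$ steps.

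(3) Let $s=t-a$, and let $j\ge0$ be least with $k2^j\ge a$. Then $j\le J$ and $2^j\le\max\{1,2a/k\}$. The level-$j$ window containing $s$ is active at $t$, since
$$t=s+a\le\alpha+2^j+k2^j.$$
Repeat its steps up to and including $s$. Each input lies in the kit or was produced earlier in this replay. Because $u\in U_s\cup F_s$, we obtain $u$. A product other than $u$ is kept only if the replay will use it before producing it again, and such a product is live.

(4) If $u\in U_t$ has age $a$, then $u$ belongs to $\Lambda_{t-a},\dots,\Lambda_{t-1}$. For a fixed $u$, these ranges of steps are disjoint for different $t$. $\square$

### B.2. Proof of Theorem 2

Shadow a regular run. Each true call is a step, whose product is its vertex and whose inputs are that vertex's parents. By (R1) this is a schedule, with at most $N$ steps. Its live sets are the import sets of suffixes. Hence (R2) gives $\lambda\le5Z$ and $\Sigma\le5ZN$.

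The strategy holds $A_t$ before step $t$. It retrieves the at most two inputs by Lemma 8(3), makes the call, and keeps only $A_{t+1}$. This takes $O(kZ\log N)$ pebbles, all of which may be red. By Lemma 8(3) and (4), the number of calls is at most
$$N+2N+2\Sigma/k\le N(3+10Z/k).\qquad\square$$

### B.3. Proof of Theorem 1

If $Q=0$, storage is unused, and Theorem 2 applies with $S=0$ and $k=C$. If $Q\ge N$, apply Theorem 2 with $k=C+S$ and keep its pebbles blue. Each call then takes three red pebbles and at most three transfers, so there are $O(N)=O(Q)$ transfers.

Assume now that $1\le Q<N$, and shadow a regular run. Divide it into *segments*, ending a segment after each transfer and whenever it contains $\lceil N/Q\rceil$ calls. There are at most $2Q+1$ segments. Group them into *epochs* of $C$ consecutive segments.

By (R3), every interval inside an epoch imports at most $10C$ vertices. The first epoch imports nothing, and there are at most $2Q/C$ other epochs. The epochs therefore have at most $20Q$ imports in total.

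*Inside an epoch.* Keep each import of the epoch red from its first use until the epoch ends. Whether a parent is such an import is known when it is used. After deleting these vertices from the input sets, the true calls of the epoch form a schedule with $\lambda\le10C$.

Follow this schedule as in Appendix B.2, with $k=C$ and only red pebbles. This takes context $O(C^2\log N)$ and no transfers. Over all epochs it takes $O(N)$ calls.

*Across epochs.* It remains to supply the imports of each epoch. Regard each segment as one step. Its inputs are the vertices it imports, and its products are the vertices it computes. By (R1) and (R2), this is a schedule with
$$\lambda\le5(C+S),\qquad\Sigma\le5(C+S)(2Q+1).$$

Maintain its archive in blue pebbles, with $k=C+S$. Each input of the current segment is red when it is first used, and we store it at that moment. By Lemma 8(1), this suffices to update the archive. The cost is $O(CQ)$ transfers and $O((C+S)^2\log N)$ storage.

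When an import $u$ of an epoch is first used, it is also an input of the current segment. Retrieve it by Lemma 8(3). The total number of segments repeated is at most
$$20Q+2\Sigma/k=O(Q).$$

*Repeating a segment.* Load its at most $10C$ inputs and make its true calls in order. Keep a result red only while the rest of the segment imports it. By (R3), this takes $O(C)$ further red pebbles.

Store a result if it is $u$, or if a later segment of the replay needs it before producing it again. By Lemma 8(3), this takes $O(C+S)$ further blue pebbles. Each store can be charged to a later load, and each retrieval ends with one load of $u$.

A repeated segment therefore costs at most $2N/Q$ calls and, amortised, $O(C)$ transfers. All retrievals together cost $O(N)$ calls and $O(CQ)$ transfers. $\square$

## C. Butterfly lookups

### C.1. The pebbling lower bound

**Lemma 9** (Open paths). *For every strategy for $\mathcal B(w,R,\ell)$, sequential or parallel, the following holds with probability at least $1-e^{-\ell/72}$. If the strategy succeeds, then it either has more than $Rw/2$ vertices pebbled at some time or makes at least $\ell w/16$ calls. If it is parallel and succeeds, its cumulative cost is at least $\ell w/16$.*

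*Proof.* Within a butterfly, each source and each output are joined by a unique path. There are $Rw^2$ such paths in all. A vertex at level $i$ lies on $2^i2^{h-i}=w$ of them.

Let $P$ be the pebbled set immediately after $y_{j-1}$ is first pebbled. The output requested by $y_j$ is uniform and independent of $P$ and of the earlier history. Let $Y$ count the paths to that output that avoid $P$. To pebble the output, the strategy must compute every vertex of each such path anew. In particular it computes $Y$ distinct sources before pebbling $y_j$.

If $|P|\le Rw/2$, then $\mathbb EY\ge w/2$. Since $Y\le w$, it follows that $\Pr[Y\ge w/4]\ge1/3$.

Call lookup $j$ *costly* if $y_{j-1}$ is never pebbled, or $|P|>Rw/2$, or $Y\ge w/4$. Given the earlier lookups, it is costly with probability at least $1/3$. By Hoeffding's bound for a dominated binomial variable, at least $\ell/4$ lookups are costly, except with probability $e^{-\ell/72}$.

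The time intervals from the first pebbling of $y_{j-1}$ to just before that of $y_j$ are disjoint. In a successful run, each costly interval contributes at least $w/4$ to the cumulative cost. It also contains at least $w/4$ calls unless $|P|>Rw/2$. $\square$

### C.2. Transposition codes

**Definition 4** (Transposition code). An $(M,s,q)$ code assigns to an $M\times M$ array of blocks a *sketch* of $s$ blocks, each a fixed XOR of entries. For every column there must be a fixed set of at most $q$ rows such that each entry of the column is a fixed XOR of sketch blocks and entries of those rows.

Padding with zeros makes a code applicable to smaller arrays. The first construction adapts [12], [13].

**Lemma 10** (Few rows). *For $M=2^d$ and $0<\rho\le1/2$, there is a code with*
$$q\le M^{H(\rho)},\qquad s\le2M^{1+H((1-\rho)/2)}.$$

*Proof.* We treat each bit position separately, so assume the entries $X[v,c]$ are bits. Index rows and columns by $\mathbb F_2^d$.

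Let $\mathcal R$ be the group algebra over $\mathbb F_2$, with basis $(g_v)$ and product $g_vg_{v'}=g_{v+v'}$. Put $\xi_i=1+g_{e_i}$. Then $\xi_i^2=0$, and the monomials $\xi^I=\prod_{i\in I}\xi_i$ form another basis. For each $z\in\mathbb F_2^d$, write
$$g_z=\prod_{i:\,z_i=1}(1+\xi_i)=\mathrm{lo}_z+\mathrm{hi}_z,$$
where $\mathrm{lo}_z$ collects the monomials of degree at most $\rho d$. Expanding these monomials shows that $\mathrm{lo}_z$ is a sum of elements $g_a$ with $a$ of Hamming weight at most $\rho d$.

Let $D_z=\sum_vX[v,v+z]\,g_v$. The coefficient of $g_c$ in $g_zD_z$ is $X[c+z,c]$. As $z$ varies, these coefficients make up column $c$.

The coefficient of $g_c$ in $\mathrm{lo}_zD_z$ involves only rows within Hamming distance $\rho d$ of $c$. There are at most $M^{H(\rho)}$ such rows, and this set of rows does not depend on $z$. It is therefore enough for the sketch to record, for each $z$, the coordinates of $\mathrm{hi}_zD_z$ in a basis of the subspace $\mathrm{hi}_z\mathcal R$.

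If $|I|>(1-\rho)d/2$, every monomial of $\mathrm{hi}_z\xi^I$ has degree greater than $(1+\rho)d/2$. Hence
$$\dim\mathrm{hi}_z\mathcal R\le\#\{I:|I|\le\tfrac{1-\rho}2d\}+\#\{I:|I|>\tfrac{1+\rho}2d\}\le2M^{H((1-\rho)/2)}.$$
Summing over the $M$ values of $z$ gives the bound on $s$. $\square$

The second construction adapts [14].

**Lemma 11** (Small sketch). *For every $\eta>0$ there is $\gamma>0$ such that, for all large $M$, there is a code with $s\le M^{1+\eta}$ and $q\le M^{1-\gamma}$.*

*Proof.* Fix an integer $B$ with $B^{\eta/2}\ge16$, and choose $d$ with $M\le B^d<BM$. Index rows and columns by the grid $[B]^d$.

An integer vector of squared length at most $d$ has $\ell_1$-norm at most $d$. There are at most $2^d\binom{2d}d\le8^d$ such vectors. We can therefore colour the grid greedily with $8^d$ colours so that distinct points of one colour have squared distance greater than $d$.

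Give entry $(v,c)$ the key
$$\bigl(v+c,\ \|v-c\|^2,\ \mathrm{colour}(v)\bigr).$$
For each key, the sketch stores the XOR of the entries with that key. There are at most $dB^2\,16^dB^d$ keys.

Let $\mu$ be the mean of $\|v-c\|^2$ over all pairs, and put
$$W_c=\bigl\{v:\ \bigl|\,\|v-c\|^2-\mu\,\bigr|\ge d/2\bigr\}.$$
We claim that the rows in $W_c$ suffice to decode column $c$. Entries in those rows are read directly. Take $v\notin W_c$, and let $(v',c')$ be another entry with the same key as $(v,c)$. Then $v'\ne v$, and $v'$ lies on the sphere whose diameter is the segment from $v$ to $c$. Thus
$$\|v'-c\|^2=\|v-c\|^2-\|v-v'\|^2<(\mu+d/2)-d.$$
So $v'\in W_c$. Every other term of the stored XOR can therefore be removed, leaving $X[v,c]$.

By Hoeffding's inequality, the average size of $W_c$ is at most $2B^de^{-d/(2B^4)}$. At least half of the columns have $|W_c|\le4B^de^{-d/(2B^4)}$. Store a second sketch after permuting the remaining columns into these positions. The resulting code has
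$$s\le2dB^2(B^d)^{1+\eta/2},\qquad q\le4B^de^{-d/(2B^4)},$$
which gives the claim. $\square$

### C.3. Evaluating a butterfly from a sketch

**Lemma 12** (Coded lookup). *Fix $m\ge2$, let $h\ge m$, and put $M=2^{\lceil h/m\rceil}$. Suppose there is an $(M,s,q)$ code with $q\ge1$. With context $O(sw/M^2+M)$, a harness can build a sketch of the butterfly in $O(wq^{m-2}\log w)$ calls. It can then obtain any requested output in $O(Mq^{m-1}\log w)$ calls.*

*Proof.* Split the $h$ address bits into $m$ consecutive groups whose sizes differ by at most one. *Stage $i$* consists of the levels that flip bits of group $i$. Fixing all bits outside that group gives a *module* of stage $i$.

Each stage has at most $2w/M$ modules, each with at most $M$ inputs and $M$ outputs. Given its inputs, a module is evaluated level by level with $O(M\log w)$ calls and $O(M)$ blocks. The inputs of a first-stage module are sources, which cost one call each.

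Consider the level between stages $i$ and $i+1$, and fix all bits outside groups $i$ and $i+1$. Arrange the remaining values in an array, with rows indexed by group $i+1$ and columns by group $i$. A row is then the output of one stage-$i$ module. A column is the input of one stage-$(i+1)$ module. Each of the $m-1$ boundaries has at most $4w/M^2$ such arrays, and the harness keeps a sketch of every one.

To evaluate a module of stage $i+1$, initialise $M$ accumulators from the sketch. Recursively evaluate the at most $q$ required stage-$i$ modules one at a time, and XOR each contribution into the accumulators. This yields the module's input column. By induction, a stage-$i$ module costs $O(Mq^{i-1}\log w)$ calls and $O(M)$ working blocks, with constants depending on $m$. A lookup evaluates one module of stage $m$.

Build the sketches in order of stage. For each $i\le m-1$, evaluate every stage-$i$ module using the earlier sketches, and XOR its row into the sketch of its array. This takes $O(wq^{m-2}\log w)$ calls. Addresses and counters fit in $O(1)$ blocks. $\square$

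### C.4. Proofs of Theorems 3 and 4 and Corollary 5

*Proof of Theorem 3.* Item 1 is Lemma 9 with $R=1$ and $\ell=w$.

For item 2, choose $m\ge2$ and $\rho$ with $1/m+H(\rho)<\eta$. Combine Lemmas 10 and 12. Building the sketch costs $O(w^{1+\eta})$ calls, and each of the $w$ lookups costs $O(w^\eta)$. Put $\gamma=1-H((1-\rho)/2)>0$. The context is $O(w^{1-\gamma/m})$, so any $\delta<\gamma/m$ works.

For item 3, combine Lemmas 11 and 12 with $m=2$. The context is $O(w^{(1+\eta)/2})$. Building the sketch costs $O(w\log w)$ calls. A lookup costs $O(w^{1-\gamma/2}\log w)$ calls, which is at most $w^{1-\delta}$ for $\delta<\gamma/2$ and large $w$. Take the smaller of the two values of $\delta$. $\square$

*Proof of Theorem 4.* Put $\eta=\varepsilon/8$, and let $\delta_0\le\eta$ be a constant supplied by the proof of Theorem 3. Take $\delta=\delta_0/2$ and $w$ large.

(1) Use Theorem 3(3), with $C=\lceil w^{1/2+\eta}\rceil$ and $N=O(w^{2-\delta_0})$. Then $C^{2-\varepsilon}=O(w^{1-\varepsilon/4})\le w/2$. By Theorem 3(1), the strategy needs $w^2/16\ge C^\delta N$ calls.

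(2) Use Theorem 3(2), with $C=\lceil w^{1-\delta_0}\rceil$ and $N=O(w^{1+\eta})$. Then $C^{1+\delta}\le w/2$, and the strategy needs $w^2/16\ge C^{1-\varepsilon}N$ calls.

(3) Use $\mathcal B(w,R,\ell)$ with $R=w^A$ and $\ell=R\lceil w^{\delta_0}\rceil$, and take $C=\lceil w^{1/2+\eta}\rceil$. For each butterfly, the harness builds the sketch of Theorem 3(3) and writes it to storage. For each lookup it reads one sketch. Hence
$$Q=O(\ell C),\qquad N=O(Rw\log w+\ell w^{1-\delta_0})=O(Rw\log w).$$
Every blue pebble costs a transfer. The number of vertices that the strategy can have pebbled at once is therefore at most
$$C^A+C^{1-\varepsilon}Q\le R+O(Rw^{\delta_0+1-\varepsilon/4})\le Rw/2.$$
By Lemma 9, it needs $\ell w/16\ge C^\delta N$ calls. $\square$

*Proof of Corollary 5.* We may assume $N<w^2$. Apply Theorem 2 with $k=\lfloor cw/(Z\log w)\rfloor\ge1$. For small $c$, the resulting strategy has total capacity at most $w/2$. By (1), its success probability is at least $1/2-1/8$. Theorem 3(1) gives $N(1+Z/k)=\Omega(w^2)$, which is the stated bound. $\square$

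## D. Proof of Theorem 6

*Item 1.* If $K\ge n^2$, pebble the vertices in order and delete nothing. Otherwise the harness has at most $K<n^2$ rounds and calls.

Apply Lemma 7 as in Appendix A.2. Let $\mathcal P_m$ consist of the runs started in any round from any state of $m$ blocks, cut off after $K+1$ calls. The hypotheses hold because $2^{b/8}\ge n^6$. Except with probability $2^{1-b/8}$, condition (R1) holds and the suffix after each round $t$ imports at most $5m_t$ vertices.

Shadow such a run, treating each round as a step. The products of a step are the vertices computed in that round, and its inputs are their parents. Then $\Sigma\le5K$, $\sum_t|F_t|\le K$ and $J=O(\log n)$.

When it executes step $t$, the strategy moves to the pebble set
$$A_{t+1}\ \cup\bigcup_{t-k<s\le t}(U_s\cup F_s).$$
Since $|U_s|\le2|F_s|$, Lemma 8(2) bounds the expected total size of these sets by $O(kK\log n)$.

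Inputs of age at most $k$ are already pebbled. Older inputs are retrieved one at a time before the step and held until it is executed. By Lemma 8(3) and (4), these retrievals take at most $10K/k$ moves in all, and each move costs at most $n$. The expected cumulative cost over $\theta$ is therefore
$$O(kK\log n+nK/k).$$
For $k=\lceil\sqrt{n/\log n}\rceil$, this is $O(K\sqrt{n\log n})$. Stop at ten times this bound. By Markov's inequality, each such run is completed with probability at least $0.9$.

*Item 2.* The lower bound is Lemma 9. For the upper bound, use the construction of Lemma 12 with $m=2$ and the code of Lemma 10 with $\rho=1/3$. Then $M=\Theta(\sqrt w)$, and both $s$ and $qM$ are $O(M^{1+H(1/3)})$.

Build the sketch one first-stage module at a time, using one round per level. This takes $O(M\log w)$ rounds. For each lookup, evaluate the $q$ required first-stage modules simultaneously, decode the column, and evaluate one second-stage module. This takes $O(\log w)$ rounds. The state always has $O(s+qM)$ blocks, so the cumulative memory is
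$$O\bigl(w^{1+(1+H(1/3))/2}\log w\bigr)=O(w^{1.9592}),$$
because $H(1/3)<0.9183$. $\square$
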